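\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\text{cost}}
\newcommand{\SC}{\text{SC}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}

\title{\bf Agent-Constrained Truthful Facility Location\\ When the Street Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
In agent-constrained facility location, $k\geq 2$ facilities must be built at the reported locations of $k$ out of $n>k$ agents. Each agent pays either the sum of its distances to the facilities (sum-variant) or the largest of them (max-variant). The known deterministic strategyproof mechanisms on the line select agents by their left-to-right order. We ask what remains possible when there is no such order, and find that a single junction separates the two variants. In the sum-variant, the best approximation of the social cost by a deterministic strategyproof mechanism is exactly $1+(n-2)/k$ in every geodesic space other than a line. On trees with a junction and in Euclidean spaces of dimension at least two, such a mechanism must in fact build at the locations of $k$ agents fixed in advance. In the max-variant, the best deterministic ratio on every tree with $\lambda$ leaves is exactly $n/(\lfloor (n-k)/\lambda\rfloor+1)$, which tends to $\lambda$ as $n$ grows, while in the plane it is exactly $n$. We also characterize the deterministic strategyproof mechanisms for the sum-variant on the line, and determine their best ratio for all $n$ and $k$.

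\medskip
\noindent
{\bf Keywords:} Mechanism design; Facility location; Trees; Approximation ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that you run the residents' association of a village, and that you need one household to host a parcel locker and another to host a tool shed. Each resident names a site, and would like both facilities to end up nearby. As long as the village consists of a single street, your job is easy: you sort the sites by house number and take two from the middle. The outcome is nearly optimal and nobody gains by lying. Then a side street is built. The sites can no longer be sorted, but you can still measure the distances between them. Is there a truthful way to use these distances in place of the order that you have lost?

The one-street problem is the {\em agent-constrained facility location game} of \citet{DLV24}. They studied agents who care about their total distance to the facilities and agents who care about the farthest one. For both kinds, their deterministic mechanisms use nothing but the order of the reports, and the guarantees for the first kind are the better ones. We show that this comparison is reversed, for large populations, as soon as the street branches. For the total distance, the order is all that a deterministic truthful mechanism can use, and after one junction it can use nothing at all. For the farthest facility there is a substitute for the order, and its quality is determined by the number of dead ends.

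\subsection{Our Model}
There are $k\geq2$ {\em facilities} and a set $N$ of $n>k$ {\em agents}; we write $r=n-k$. An instance specifies a private location $x_i$ for each agent $i$ in a metric space $(X,d)$ with at least two points. We assume throughout that $X$ is {\em geodesic}: any two points are joined by a {\em shortest path}, that is, an isometric copy of an interval. We call $X$ a {\em line} if it is isometric to a bounded or unbounded interval of real numbers. A {\em tree} has finitely many edges of positive length, and agents may be located anywhere on them. A pendant edge may be an infinite ray, whose end then counts as a leaf; so, the real line is a tree with two leaves. Inside a distance, we write $i$ for $x_i$.

A {\em solution} $\bw$ selects $k$ different agents and builds one facility at the reported location of each. The {\em individual cost} of agent $i$ is
$$\cost_i(\bw)=\sum_{w\in\bw}d(i,w) \quad\text{(sum-variant)} \qquad\text{or}\qquad \cost_i(\bw)=\max_{w\in\bw}d(i,w)\quad\text{(max-variant)},$$
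and the {\em social cost} is $\SC(\bw)=\sum_i\cost_i(\bw)$. We denote an optimal solution by $\bo$, and the total distance of the agents from a point $z$ by $f(z)=\sum_i d(i,z)$.

For given $X$, $n$ and $k$, a {\em mechanism} maps the reports to a solution or to a lottery over solutions; it need not be anonymous. It is {\em strategyproof} if, whatever the others report, no agent can lower its (expected) cost by reporting a false location. Its {\em approximation ratio} is the smallest $\rho$ such that its (expected) social cost is at most $\rho\cdot\SC(\bo)$ in every instance.

Our main interest is in deterministic mechanisms, but our arguments for the sum-variant cover a larger class. A mechanism is {\em finite-range} if the probabilities with which it selects the agents take only finitely many values over all instances. Deterministic mechanisms are finite-range, and so is any mechanism that tosses a number of fair coins bounded in terms of $n$ and $k$.

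\subsection{Our Contribution}
We determine the exact best approximation ratio, for all $n>k\geq2$, in the settings of Table~\ref{tab:overview}.

\renewcommand{\arraystretch}{1.3}
\begin{table}[t]
\centering
\small
\begin{tabular}{c|cc|c}
 & \multicolumn{2}{c|}{sum-variant} & max-variant\\
 & Deterministic & Finite-range & Deterministic\\
\hline
line & $R(\lfloor r/2\rfloor)\leq 2-\frac1k$ & $R(r/2)\leq \frac32-\frac1{2k}$ & $n/(\lfloor r/2\rfloor+1)$\\
tree with $\lambda\geq3$ leaves & $1+(n-2)/k$ & $2-2/n$ & $n/(\lfloor r/\lambda\rfloor+1)$\\
normed space, dimension $\geq2$ & $1+(n-2)/k$ & $2-2/n$ & $n$\\
any other geodesic space & $1+(n-2)/k$ & $2-2/n$ & open in general\\
\hline
\end{tabular}
\caption{Exact best ratios of strategyproof mechanisms, with $r=n-k$. The function $R$ is defined in~\eqref{eq:R}, and both inequalities are equalities when $n=k+1$.}
\label{tab:overview}
\end{table}

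In Section~\ref{sec:structure} we prove a rigidity property of the sum-variant. On trees and in Euclidean spaces, a deterministic strategyproof mechanism can pass a facility from one continuously moving agent to another only when the two meet. In an arbitrary geodesic space, the same holds while at most three locations are occupied. The reason is that any other handover requires everyone involved to be indifferent to it, and the metric does not allow this.

In Section~\ref{sec:sum} we draw the consequences. On the line, agents cannot change their order without meeting, and we obtain a characterization of all deterministic strategyproof mechanisms. It shows that the {\sc Median-Ball} mechanism of \citet{DLV24} is the best of them for every $n$ and $k$. The gap between $2-1/k$ and $2$ left by these authors thus closes at its lower end. In every other geodesic space, agents can walk around each other, and no deterministic strategyproof mechanism has a better ratio than one that fixes $k$ agents in advance. On branching trees and in Euclidean spaces of dimension at least two, there are no other deterministic strategyproof mechanisms at all. Each of these results has a counterpart for finite-range mechanisms.

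In Section~\ref{sec:max} we show that the max-variant escapes this impossibility on trees. Our {\sc Tree-Core} mechanism discards the outlying agents in every direction, and then selects two of the remaining agents that are as far apart as possible. For fixed $k$ and a tree with $\lambda$ leaves, its ratio tends to $\lambda$. For example, with two facilities and one three-way junction, the best deterministic ratio tends to $3$ in the max-variant, whereas it is $n/2$ in the sum-variant. The matching lower bound holds in any geodesic space that stays connected after removing some $\lambda$ points, and therefore also settles the plane.

\subsection{Related Work}
Approximate mechanism design without money was introduced by \citet{PT13}; see \citet{survey} for a survey of its facility location models. The closest work to ours is that of \citet{DLV24}, which is set on the line. For deterministic mechanisms, in the worst case over $n$, they proved a tight bound of $k+1$ for the max-variant. For the sum-variant they proved a tight bound of $3/2$ when $k=2$, and bounds of $2-1/k$ and $2$ in general. For $k=2$ they also gave optimal randomized mechanisms. The one for the sum-variant, {\sc Reverse-Proportional}, uses probabilities that vary continuously with the distances and has ratio $10-4\sqrt5$. \citet{DKV26} studied a distributed version of the game, again on the line.

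Several papers share one feature of the model. \citet{GA26} and \citet{KV26} consider multiple facilities in metric spaces, but with candidate locations that do not depend on the reports. \citet{CS25} select a committee from the agents themselves and measure the loss due to ordinal information. \citet{Barak26} proves lower bounds for randomized mechanisms that place one facility at a reported point of a Euclidean space, relative to the unconstrained optimum.

For one unconstrained facility, strategyproof rules were characterized by \citet{Moulin80} on the line and by \citet{SV02} on networks. There, the median is optimal and strategyproof on every tree, and it takes a cycle to create a dictator. The mechanisms in our characterization for the line are nested families of Moulin's generalized medians. What needs proof is that there are no others, even though an agent can trade the distance to one facility against the distance to another. When agents use only their closest facility, \citet{FT14} showed that deterministic strategyproof mechanisms for two facilities have unbounded ratio already on a star.

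We borrow several ideas. Lemma~\ref{lem:group} is the partial group strategyproofness of \citet{Lu10}. Theorem~\ref{thm:sum:upper} follows the usual analysis of dictatorship and random dictatorship \citep{Alon09}. Showing that the power of coalitions is additive is familiar from random dictatorship theorems in the tradition of \citet{Gibbard77}, and Theorem~\ref{thm:max:lower} shrinks decisive coalitions as in proofs of Arrow's theorem. The agents kept by {\sc Tree-Core} lie in a tree analogue of a depth region of \citet{Tukey75}.

\section{Structure of Mechanisms for the Sum-variant}\label{sec:structure}
We begin with a standard fact about agents that share a location. It holds for both variants.

\begin{lemma}\label{lem:group}
Fix a strategyproof mechanism, a nonempty set $G$ of agents, and the reports of all other agents. If all members of $G$ are located at $y$, they cannot lower their cost by all reporting another point $y'$. Moreover, their cost $c(y)$ under truthful reporting satisfies $|c(y)-c(y')|\leq k\cdot d(y,y')$.
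\end{lemma}

\begin{proof}
Change the reports from $y$ to $y'$ one at a time. By strategyproofness, no step lowers the expected cost measured from $y$, which proves the first claim. The costs of any solution measured from $y$ and from $y'$ differ by at most $k\cdot d(y,y')$. Hence $c(y)\leq c(y')+k\cdot d(y,y')$, and the same holds with $y$ and $y'$ exchanged.
\end{proof}

Distinct points $y_1,\ldots,y_m$ are of {\em strict negative type} if
\begin{equation}\label{eq:negative}
\sum_{j}\sum_{\ell}\varepsilon_j\,\varepsilon_\ell\, d(y_j,y_\ell)<0
\qquad\text{for every nonzero $\varepsilon\in\mathbb{R}^m$ with $\sum_j\varepsilon_j=0$.}
\end{equation}
A space is of strict negative type if all its finite subsets are. Trees and Euclidean spaces have this property \citep{HLMT98}. So do any three points of any metric space, and hence any two. Indeed, for three points we can write $d(y_j,y_\ell)=a_j+a_\ell$ for $j\neq\ell$, where $a_1,a_2,a_3\geq0$ and at most one of them is zero. The sum in~\eqref{eq:negative} is then $-2\sum_j a_j\varepsilon_j^2$, which is negative since at least two entries of $\varepsilon$ are nonzero.

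For the rest of the section, fix a finite-range strategyproof mechanism for the sum-variant. The {\em groups} of an instance are the maximal sets $G_1,\ldots,G_m$ of agents that share a location. For fixed groups, the instance is described by the {\em configuration} $\by=(y_1,\ldots,y_m)$ of their distinct locations. Let $p_j(\by)$ be the expected number of facilities at $y_j$, which we call the {\em share} of $G_j$. The shares are nonnegative and sum to $k$.

\begin{lemma}\label{lem:move}
Suppose that $m\leq3$ or that $X$ is of strict negative type. If one group moves along a continuous path that avoids the other groups, then no share changes.
\end{lemma}

\begin{proof}
Fix the groups. The vector $p(\by)$ takes values in a finite set $V$; let $E$ be the finite set of nonzero differences of two vectors of $V$. For $v\in\mathbb{R}^m$, define
$$L_j(v,\by)=\sum_{\ell}v_\ell\, d(y_j,y_\ell).$$
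The cost of a member of $G_j$ is $L_j(p(\by),\by)$. We record all the indifferences at $\by$ in the finite set
$$Z(\by)=\{(j,\varepsilon): 1\leq j\leq m,\ \varepsilon\in E,\ L_j(\varepsilon,\by)=0\}.$$

Call $(\by,i)$ a {\em jump} if there is a sequence of configurations $\by^\nu\to\by$ that differ from $\by$ only in coordinate $i$ and satisfy $p(\by^\nu)\neq p(\by)$. If there are no jumps, then $p$ is locally constant along the path, and the lemma follows. Otherwise, choose a jump $(\by,i)$ that minimizes $|Z(\by)|$. We will construct a jump with fewer indifferences.

By passing to a subsequence, assume that $p(\by^\nu)=q$ for all $\nu$, and let $\varepsilon=q-p(\by)\in E$. By Lemma~\ref{lem:group}, the cost of $G_i$ is continuous in its location, and so $L_i(\varepsilon,\by)=0$. On the other hand, \eqref{eq:negative} says that $\sum_j\varepsilon_jL_j(\varepsilon,\by)<0$. Hence, there is a group $G_j$ with
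$$\varepsilon_j\neq0\qquad\text{and}\qquad L_j(\varepsilon,\by)\neq0,$$
and necessarily $j\neq i$.

Let $\Delta$ be the smallest nonzero value of $|L_\ell(\varepsilon',\by)|$ over all $\ell$ and all $\varepsilon'\in E$. Choose $\delta>0$ smaller than $\Delta/(6k)$ and smaller than half the distance between any two groups in $\by$. Call $\by'$ {\em close} if $d(y_\ell,y'_\ell)\leq\delta$ for all $\ell$. For every close $\by'$, every $v\in V$ and every $\ell$, we have
\begin{equation}\label{eq:close}
|L_\ell(v,\by')-L_\ell(v,\by)|\leq2k\delta.
\end{equation}
Since $4k\delta<\Delta$, this implies that $Z(\by')\subseteq Z(\by)$.

Now define $\varphi(\by')=L_j(p(\by'),\by)$, which evaluates the shares at $\by'$ using the distances of $\by$. If two close configurations $\by'$ and $\by''$ differ only in coordinate $j$, then the costs of $G_j$ in them differ by at most $2k\delta$, by Lemma~\ref{lem:group}. Together with~\eqref{eq:close}, this gives $|\varphi(\by')-\varphi(\by'')|\leq6k\delta<\Delta$. By the definition of $\Delta$, we must have $\varphi(\by')=\varphi(\by'')$.

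Finally, obtain $\hat\by$ from $\by$ by moving $G_j$ a distance $\delta$ along a shortest path towards $y_i$. Obtain $\hat\by^\nu$ from $\by^\nu$ by moving $G_j$ to the same point. For all large $\nu$ these configurations are close, and thus
$$\varphi(\hat\by^\nu)-\varphi(\hat\by)=\varphi(\by^\nu)-\varphi(\by)=L_j(\varepsilon,\by)\neq0.$$
So $p(\hat\by^\nu)\neq p(\hat\by)$, and $(\hat\by,i)$ is a jump. However,
$$L_i(\varepsilon,\hat\by)=L_i(\varepsilon,\by)-\varepsilon_j\delta\neq0.$$
Therefore $Z(\hat\by)$ is a proper subset of $Z(\by)$, contradicting the choice of $\by$.
\end{proof}

We next show that when two groups meet, the other groups are not affected.

\begin{lemma}\label{lem:merge}
Suppose that $m\leq3$ or that $X$ is of strict negative type. Let $G_1$ move along a continuous path that ends at $y_2$ and avoids the other groups until then. The share of the merged group is the sum of the shares of $G_1$ and $G_2$, and no other share changes.
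\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}, the shares keep their initial values $p_1,\ldots,p_m$ before the end of the path. Let $q_3,\ldots,q_m$ be the shares of $G_3,\ldots,G_m$ at the end. The cost of $G_1$ is continuous along the whole path, so
\begin{equation}\label{eq:merge}
\sum_{j\geq3}(p_j-q_j)\cdot d(y_2,y_j)=0.
\end{equation}
Fix $\ell\geq3$. The path is compact and does not contain $y_\ell$, so there is $\delta>0$ smaller than the distance from $y_\ell$ to the path and to every other group. Move $G_\ell$ a distance $\delta$ along a shortest path towards $y_2$. By Lemma~\ref{lem:move}, this changes neither the shares of the initial instance nor those of the merged instance. Since $G_1$ can still use the same path, \eqref{eq:merge} also holds with $d(y_2,y_\ell)$ reduced by $\delta$. Subtracting the two equations gives $p_\ell=q_\ell$. As the shares sum to $k$, the merged group has share $p_1+p_2$.
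\end{proof}

\section{Sum-variant on and Beyond the Line}\label{sec:sum}
By the last two lemmas, what a mechanism can do depends on how the agents can be rearranged without meeting. We first consider the line, and then all other geodesic spaces.

\subsection{The Line}
For a real number $z$, let $S_z$ be the set of agents whose report is at most $z$. A {\em quota function} is a map $g:2^N\to\mathbb{R}$ such that $g(\varnothing)=0$, $g(N)=k$, and $0\leq g(S\cup\{i\})-g(S)\leq1$ for all $S$ and $i$.

\begin{theorem}\label{thm:line:characterization}
For the sum-variant on a line, a finite-range mechanism is strategyproof if and only if there is a quota function $g$ such that, for every instance and every $z$, the expected number of facilities in $(-\infty,z]$ is $g(S_z)$. The quota functions of deterministic strategyproof mechanisms are exactly the integer-valued ones.
\end{theorem}

\begin{proof}
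Suppose that the mechanism is strategyproof. Fix points $a<b$, and let $g(S)$ be the expected number of facilities at $a$ when $S$ is at $a$ and $N\setminus S$ is at $b$. Consider any instance and any $z$; the claim is trivial if $S_z$ is $\varnothing$ or $N$. Otherwise, repeatedly merge neighboring groups that lie on the same side of $z$, until only $S_z$ and $N\setminus S_z$ remain. Then move these two groups to $a$ and $b$ without letting them meet. By Lemmas~\ref{lem:move} and~\ref{lem:merge}, the total share of $S_z$ never changes, so it was $g(S_z)$ from the start. Now place $S$ at $a$, an agent $i\notin S$ at $(a+b)/2$, and everyone else at $b$. Then $g(S\cup\{i\})-g(S)$ is the probability that $i$ is selected, so $g$ is a quota function.

Conversely, suppose that the mechanism has a quota function $g$. The expected cost of an agent $i$ with true location $x$ is
$$\int_{-\infty}^{x}g(S_z)\,\mathrm{d}z+\int_{x}^{\infty}\big(k-g(S_z)\big)\,\mathrm{d}z.$$
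A truthful report keeps $i$ out of $S_z$ for $z<x$ and puts it in $S_z$ for $z\geq x$. Since $g$ is monotone, this minimizes both integrands at every $z$.

The quota function of a deterministic mechanism is clearly integer-valued. Any integer-valued quota function is realized by scanning the agents from left to right, and selecting those that increase the value of $g$ on the set scanned so far.
\end{proof}

The {\sc Median-Ball} mechanism of \citet{DLV24} discards $\lfloor r/2\rfloor$ agents at one end of the line and $\lceil r/2\rceil$ agents at the other, and selects the rest. Let {\sc Fair-Median-Ball} toss a fair coin to decide which end is which. Both mechanisms have a quota function, and are therefore strategyproof. To state their ratios, write $x^+=\max\{x,0\}$ and define
\begin{equation}\label{eq:R}
R(h)=\max_{s\in\{1,\ldots,\lfloor n/2\rfloor\}}\ \frac{ks+(s-h)^+\,(n-2s)}{ks+(s-r)^+\,(n-2s)}.
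\end{equation}

\begin{theorem}\label{thm:line:upper}
For the sum-variant on a line, the approximation ratio of {\sc Median-Ball} is at most $R(\lfloor r/2\rfloor)\leq2-1/k$, and that of {\sc Fair-Median-Ball} is at most $R(r/2)\leq3/2-1/(2k)$.
\end{theorem}

\begin{proof}
Consider the gap between two consecutive agents, and let $s\leq n/2$ be the number of agents on its smaller side. If $a$ of these agents are selected, then the length of the gap enters the social cost with coefficient
\begin{equation}\label{eq:gap}
a(n-s)+(k-a)s=ks+a(n-2s).
\end{equation}
Every solution has $a\geq(s-r)^+$, since only $r$ agents are left out. {\sc Median-Ball} has $a\leq(s-\lfloor r/2\rfloor)^+$. For {\sc Fair-Median-Ball}, since $s$ is an integer, the expectation of $a$ is at most
$$\frac12\big(s-\lfloor r/2\rfloor\big)^++\frac12\big(s-\lceil r/2\rceil\big)^+=(s-r/2)^+.$$
Summing over the gaps gives the bounds $R(\lfloor r/2\rfloor)$ and $R(r/2)$.

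For these two values of $h$, a fraction in~\eqref{eq:R} can exceed $1$ only if $2s\geq r+1$, in which case $n-2s\leq k-1$. Its denominator is at least $ks$. The difference $(s-h)^+-(s-r)^+$ is always at most $s$, and for $h=r/2$ it equals $\min\{s-r/2,r/2\}\leq s/2$. Hence $R(\lfloor r/2\rfloor)\leq1+(k-1)/k$ and $R(r/2)\leq1+(k-1)/(2k)$.
\end{proof}

The characterization yields matching lower bounds for every number of agents.

\begin{theorem}\label{thm:line:lower}
For the sum-variant on a line, every finite-range strategyproof mechanism has approximation ratio at least $R(r/2)$, and every deterministic one has ratio at least $R(\lfloor r/2\rfloor)$.
\end{theorem}

\begin{proof}
Let $g$ be the quota function, and let $A$ and $B$ be disjoint sets of $s$ agents each, where $1\leq s\leq n/2$. Consider the instance with two groups in which $A$ is the left group, and the one in which $B$ is the right group. The share of $A$ in the first and the share of $B$ in the second sum to
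$$g(A)+k-g(N\setminus B)\geq k-(n-2s)=2s-r.$$
So, in one of the two instances, the group of size $s$ has share $a\geq(s-r/2)^+$. If the mechanism is deterministic, then $a$ is an integer and $a\geq(s-\lfloor r/2\rfloor)^+$. It is feasible to select only $(s-r)^+$ members of this group. The bounds follow from~\eqref{eq:gap} by maximizing over $s$.
\end{proof}

For $n=k+1$, taking $s=1$ shows that the two ratios are exactly $2-1/k$ and $3/2-1/(2k)$. In particular, for two facilities and three agents, no finite-range strategyproof mechanism beats $5/4$, whereas {\sc Reverse-Proportional} achieves about $1.056$. So, its guarantee cannot be approached by a strategyproof mechanism whose probabilities lie on a finite grid, however fine.

\subsection{Beyond the Line}
We now consider two mechanisms that choose the agents without looking at the reports. {\sc Fixed-Committee} always selects the same $k$ agents, and {\sc Random-Committee} selects a uniformly random set of $k$ agents. Both are strategyproof in both variants, since a lie can only move the liar's own facility away from it.

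\begin{theorem}\label{thm:sum:upper}
For the sum-variant in any metric space, the approximation ratio of {\sc Fixed-Committee} is at most $1+(n-2)/k$, and that of {\sc Random-Committee} is at most $2-2/n$.
\end{theorem}

\begin{proof}
Let $o$ minimize $f$ among the agent locations, so that $\SC(\bo)\geq k\cdot f(o)$. For every agent $j$,
$$f(x_j)\leq\sum_{i\neq j}\big(d(i,o)+d(o,j)\big)=f(o)+(n-2)\cdot d(j,o).$$
If every agent is selected with probability at most $\pi$, then the expected social cost is at most $k\cdot f(o)+(n-2)\pi\cdot f(o)$. The two bounds follow for $\pi=1$ and $\pi=k/n$.
\end{proof}

To show that these mechanisms cannot be improved, we use a theorem of \citet{Menger28}; see also \citet{RR97}. It states that if a metric space has at least five points, and among any three of them one lies between the other two (that is, a triangle inequality is tight), then the space is isometric to a set of real numbers. Consequently, every geodesic space that is not a line contains three points $u,v,w$ for which all triangle inequalities are strict. A shortest path between any two of these points avoids the third.

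\begin{lemma}\label{lem:additive}
Let $u,v,w$ be as above. For every finite-range strategyproof mechanism for the sum-variant, there are $\pi_1,\ldots,\pi_n\in[0,1]$ with sum $k$ such that, whenever the agents occupy exactly two of the points $u,v,w$, each group $G$ has share $\sum_{i\in G}\pi_i$.
\end{lemma}

\begin{proof}
Consider two groups $A$ and $N\setminus A$. They can visit all six placements
$$(u,v),\ (w,v),\ (w,u),\ (v,u),\ (v,w),\ (u,w)$$
in this order, moving one at a time along shortest paths and never meeting. By Lemma~\ref{lem:move}, the share of $A$ has the same value $g(A)$ in all six. Also, $g(A)+g(N\setminus A)=k$.

Now partition the agents into three nonempty groups $A$, $B$ and $C$, located at $u$, $v$ and $w$. Merging $B$ into $C$ along a shortest path shows, by Lemma~\ref{lem:merge}, that the share of $A$ is $g(A)$. In the same way, the shares of $B$ and $C$ are $g(B)$ and $g(C)$. Therefore,
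$$g(A)+g(B)=k-g(C)=g(A\cup B).$$
Setting $\pi_i=g(\{i\})$, we obtain $g(A)=\sum_{i\in A}\pi_i$ for every nonempty proper subset $A$ of $N$. The numbers $\pi_i$ sum to $k$ because $g(A)+g(N\setminus A)=k$.
\end{proof}

The proof involves at most three groups, so it does not need $X$ to be of strict negative type.

\begin{theorem}\label{thm:sum:lower}
For the sum-variant in any geodesic space that is not a line, every finite-range strategyproof mechanism has approximation ratio at least $2-2/n$, and every deterministic one has ratio at least $1+(n-2)/k$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:additive}, some agent $i$ has $\pi_i\geq k/n$. If the mechanism is deterministic, then $\pi_i$ is an integer and so $\pi_i=1$. Place $i$ at $u$ and everyone else at $v$. The expected social cost is $\big(\pi_i(n-1)+k-\pi_i\big)\cdot d(u,v)$, while building all facilities at $v$ costs $k\cdot d(u,v)$. The ratio is thus at least $1+\pi_i(n-2)/k$.
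\end{proof}

On branching trees and in Euclidean spaces of dimension at least two, the numbers $\pi_i$ govern every instance.

\begin{theorem}\label{thm:sum:characterization}
Let $X$ be a geodesic space of strict negative type that is not a line. For the sum-variant, a finite-range mechanism is strategyproof if and only if there are $\pi_1,\ldots,\pi_n\in[0,1]$ such that every group $G$ of every instance has share $\sum_{i\in G}\pi_i$. In particular, a deterministic mechanism is strategyproof if and only if it always builds at the reported locations of the same $k$ agents.
\end{theorem}

\begin{proof}
If the shares have this form, then reporting $y$ adds $\pi_i\cdot d(i,y)$ to the cost of agent $i$, so the mechanism is strategyproof. For the converse, take the numbers $\pi_i$ of Lemma~\ref{lem:additive}, and call a group {\em correct} if it has the claimed share. We use induction on the number $m$ of groups; the case $m=1$ is trivial.

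For $m=2$, by Lemmas~\ref{lem:move} and~\ref{lem:additive}, it suffices to bring the groups to $u$ and $v$, in either order, without a meeting. Follow a shortest path from $u$ to one of the groups, and move the first group encountered back to $u$. Then take a shortest path from the other group to $v$. If it avoids $u$, move that group to $v$. Otherwise, move the group at $u$ along the rest of the path to $v$, and then move the other group to $u$.

For $m\geq3$, call two groups {\em adjacent} if some shortest path between them contains no other group. This defines a connected graph, since consecutive groups on any shortest path are adjacent. So, after renaming, $G_2$ is adjacent to both $G_1$ and $G_3$. Merging $G_1$ into $G_2$ shows, by Lemma~\ref{lem:merge} and the induction hypothesis, that all groups other than $G_1$ and $G_2$ are correct. Merging $G_3$ into $G_2$ instead shows that $G_1$ is correct. Since the shares and the numbers $\pi_i$ both sum to $k$, group $G_2$ is correct as well.

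For a deterministic mechanism, each $\pi_i$ is $0$ or $1$, and exactly $k$ of them are $1$.
\end{proof}

\section{Max-variant on Trees and Beyond}\label{sec:max}
In the max-variant, an agent is indifferent to any change that preserves the distance to its farthest facility. This leaves room for handovers between agents that do not meet, which we now exploit. For an integer $\lambda\geq2$, let
$$t=\left\lfloor\frac{n-k}{\lambda}\right\rfloor+1.$$
Since $n>k\geq2$, we have $t\leq n/2$, $t\leq n-k$, and $\lambda(t-1)\leq n-k<\lambda t$.

Consider a tree with $\lambda$ leaves. The {\em branches} at a point $z$ are the connected components that remain when $z$ is removed. Call an agent {\em central} if every branch at its reported location contains at most $n-t$ reports. The {\sc Tree-Core} mechanism selects two central agents $a$ and $b$ at maximum distance from each other, and any $k-2$ further central agents. Ties are broken by an arbitrary fixed rule. We first check that this is possible, and identify the resulting costs.

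\begin{lemma}\label{lem:core}
There are at least $k$ central agents. For every point $z$, the distance from $z$ to the farthest facility of {\sc Tree-Core} equals the distance from $z$ to the farthest central agent.
\end{lemma}

\begin{proof}
Root the tree at a point that minimizes the total distance to the reports. Every branch at the root contains at most $n/2$ reports, since otherwise a small step into it would lower the total distance. Let $j$ be an agent that is not central. Some branch at $j$ contains at least $n-t+1>n/2$ reports. This branch must contain the root, for otherwise it would lie within one branch at the root. Hence the subtree consisting of the location of $j$ and all points below it contains at most $t-1$ reports.

The tree is covered by at most $\lambda$ paths from the root to the leaves. On each path, all non-central agents lie in the subtree of the highest one, so there are at most $t-1$ of them. In total, at most $\lambda(t-1)\leq n-k$ agents are not central.

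For the second claim, let $j$ be central. The four-point condition of tree metrics gives
$$d(z,j)+d(a,b)\leq\max\big\{d(z,a)+d(j,b),\ d(z,b)+d(j,a)\big\}.$$
Since $d(j,a)$ and $d(j,b)$ are at most $d(a,b)$, we get $d(z,j)\leq\max\{d(z,a),d(z,b)\}$. The claim follows because $a$ and $b$ are selected and all selected agents are central.
\end{proof}

\begin{theorem}\label{thm:max:sp}
For the max-variant on a tree, {\sc Tree-Core} is strategyproof.
\end{theorem}

\begin{proof}
Consider an agent $i$ that has positive cost when it reports truthfully. By Lemma~\ref{lem:core}, this cost is $d(i,j)$ for some central agent $j$. Let $B$ be the branch at $j$ that contains $x_i$, and suppose that $i$ misreports. If $j$ is still central, then the cost of $i$ is at least $d(i,j)$, again by Lemma~\ref{lem:core}.

Otherwise, some branch $B'$ at $j$ now contains more than $n-t$ reports. The number of reports in $B$ has not increased, so $B'\neq B$. For any point $z\notin B'$, the connected set $B'$ lies within a single branch at $z$. Hence all central agents, and thus all facilities, are now in $B'$. The path from $x_i$ to any point of $B'$ passes through $x_j$, so the cost of $i$ exceeds $d(i,j)$.
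\end{proof}

\begin{theorem}\label{thm:max:upper}
For the max-variant on a tree with $\lambda$ leaves, the approximation ratio of {\sc Tree-Core} is at most $n/t$.
\end{theorem}

\begin{proof}
Let $\bw$ be the solution of the mechanism, and let $o$ be any facility of $\bo$, so that $\SC(\bo)\geq f(o)$. If a central agent $j$ is not located at $o$, then at least $t$ agents lie outside the branch at $j$ that contains $o$. Each such agent $i$ satisfies $d(i,o)=d(i,j)+d(j,o)$. Therefore $d(j,o)\leq f(o)/t$ for every central $j$, and so every agent $i$ has
\begin{equation}\label{eq:max:cost}
\cost_i(\bw)\leq d(i,o)+\frac{f(o)}{t}.
\end{equation}

Suppose first that $d(a,b)>0$. Choose a set $A$ of $t$ agents outside the branch at $a$ that contains $b$, and a set $B$ of $t$ agents outside the branch at $b$ that contains $a$. These sets are disjoint; match each $i\in A$ to a different agent $\mu(i)\in B$. The path from $i$ to $\mu(i)$ passes through $a$ and then $b$. By the proof of Lemma~\ref{lem:core}, the costs of these two agents are $d(i,b)$ and $d(\mu(i),a)$, and thus
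$$\cost_i(\bw)+\cost_{\mu(i)}(\bw)\leq2\cdot d(i,\mu(i))\leq2\big(d(i,o)+d(\mu(i),o)\big).$$
Using~\eqref{eq:max:cost} for the other $n-2t$ agents, we obtain
$$\SC(\bw)\leq2f(o)+(n-2t)\cdot\frac{f(o)}{t}=\frac nt\cdot f(o).$$

If $d(a,b)=0$, then all facilities are at $a$. At least $t$ agents satisfy $d(i,a)=d(i,o)-d(a,o)$, and all agents satisfy $d(i,a)\leq d(i,o)+d(a,o)$. Hence $\SC(\bw)\leq f(o)+(n-2t)\cdot d(a,o)\leq\frac nt\cdot f(o)$.
\end{proof}

We next prove a matching lower bound. The first step is to show that a better mechanism would have to ignore any minority of at most $t$ agents.

\begin{lemma}\label{lem:minority}
For the max-variant in a geodesic space, consider a deterministic strategyproof mechanism with approximation ratio smaller than $n/t$. If a nonempty set $U$ of at most $t$ agents is at a point $u$, and all other agents are at a point $z\neq u$, then all facilities are built at $z$.
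\end{lemma}

\begin{proof}
Since $t\leq n-k$, it is feasible to build all facilities at $z$, at social cost $|U|\cdot d(u,z)$. Using both points costs $n\cdot d(u,z)$, which the ratio rules out. So, in each such instance, the facilities are either all at $z$ or all at $u$. Suppose that the latter occurs, and choose $U$, $u$ and $z$ for which it does with $|U|$ minimum. Then $|U|\geq k\geq2$.

Fix $i\in U$ and let $D=d(u,z)$. On a shortest path from $u$ to $z$, let $y$ and $z'$ be the points at distance $D/3$ and $D/2$ from $u$. Consider the instance with $U\setminus\{i\}$ at $u$, agent $i$ at $y$, and $N\setminus U$ at $z$. Agent $i$ can secure cost $D/3$ by reporting $u$, so there is no facility at $z$. At most one facility is at $y$, so some facility is at $u$. The agents at $z$ therefore have cost $D$.

Now let the agents of $N\setminus U$ report $z'$ instead. If $i$ also reported $z'$, then all facilities would be at $z'$, by the minimality of $|U|$. So, when $i$ reports $y$, its cost is at most $D/6$, and there is no facility at $u$. All facilities are then within distance $2D/3$ of $z$. The agents of $N\setminus U$ have gained by misreporting, which contradicts Lemma~\ref{lem:group}.
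\end{proof}

The second step shows that several minorities must be ignored at the same time, provided that the remaining agents can move freely around them.

\begin{theorem}\label{thm:max:lower}
Suppose that a geodesic space $X$ has a set $P$ of $\lambda\geq2$ points such that $X\setminus P$ is connected. For the max-variant, every deterministic strategyproof mechanism on $X$ has approximation ratio at least $n/t$.
\end{theorem}

\begin{proof}
Suppose that the ratio is smaller than $n/t$. Since $\lambda t\geq n-k+1$, we can choose $m\leq\lambda$ disjoint nonempty sets $U_1,\ldots,U_m$, of at most $t$ agents each, that contain $n-k+1$ agents in total. Let $u_1,\ldots,u_m$ be distinct points of $P$.

For a nonempty $J\subseteq\{1,\ldots,m\}$, let $X_J=X\setminus\{u_j:j\in J\}$. A geodesic space has no isolated points, so the connected set $X\setminus P$ is dense in $X_J$, and hence $X_J$ is connected. For $z\in X_J$, let $I(J,z)$ be the instance in which $U_j$ is at $u_j$ for each $j\in J$, and all remaining agents are at $z$. There are at least $k-1\geq1$ remaining agents. We claim that in $I(J,z)$ all facilities are built at $z$. This gives a contradiction for $J=\{1,\ldots,m\}$, since then only $k-1$ agents are at $z$.

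We prove the claim by induction on $|J|$. For $|J|=1$ it is Lemma~\ref{lem:minority}. For $|J|\geq2$, choose distinct $a,b\in J$ that minimize $d(u_a,u_b)$, and let $z_0$ be the midpoint of a shortest path between $u_a$ and $u_b$. By this choice, $z_0\in X_J$. In $I(J,z_0)$, the agents of $U_a$ could all report $z_0$, and by the induction hypothesis all facilities would then be at $z_0$. By Lemma~\ref{lem:group}, their truthful cost is at most $d(u_a,u_b)/2$. So there is no facility at $u_j$ for any $j\in J\setminus\{a\}$. The same argument for $U_b$ excludes $u_a$, and the claim holds for $z=z_0$.

Finally, let $c(z)$ be the cost of the agents at $z$ in $I(J,z)$, which is continuous by Lemma~\ref{lem:group}. Facilities can only be at $z$ or at the points $u_j$ with $j\in J$, and thus
$$\{z\in X_J: c(z)=0\}=\Big\{z\in X_J: c(z)<\min_{j\in J}d(z,u_j)\Big\}.$$
This set is both closed and open in $X_J$, and it contains $z_0$. Since $X_J$ is connected, the set is all of $X_J$, which proves the claim.
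\end{proof}

\begin{corollary}\label{cor:max}
For the max-variant, the best approximation ratio of a deterministic strategyproof mechanism is exactly $n/(\lfloor(n-k)/\lambda\rfloor+1)$ on every tree with $\lambda$ leaves, and on every line with $\lambda=2$. It is exactly $n$ in every normed space of dimension at least two.
\end{corollary}

\begin{proof}
On a tree or a line, the upper bound is given by Theorems~\ref{thm:max:sp} and~\ref{thm:max:upper}. For the lower bound, restrict the mechanism to a compact subtree with $\lambda$ leaves, which is possible because facilities are built only at reports. Then apply Theorem~\ref{thm:max:lower} with $P$ the set of leaves.

A normed space of dimension at least two stays connected after removing any finite set. Theorem~\ref{thm:max:lower} with $\lambda=n-k+1$, and thus $t=1$, gives a lower bound of $n$. This is matched by the solution $\bw$ of {\sc Fixed-Committee}. Let $o$ be a facility of $\bo$, and let $j$ and $j'$ be the selected agents that are farthest and second farthest from $o$. Every agent $i\neq j$ has cost at most $d(i,o)+d(o,j)$, and $j$ has cost at most $d(j,o)+d(o,j')$. Therefore,
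$$\SC(\bw)\leq f(o)+(n-1)\cdot d(o,j)+d(o,j')\leq n\cdot f(o)\leq n\cdot\SC(\bo),$$
where we used that $d(o,j)+d(o,j')\leq f(o)$.
\end{proof}

On the line, the formula gives $k+1$ for $n=k+1$, which is the worst-case bound of \citet{DLV24}. For $k=2$, it shows that their upper bounds of $2$ for even $n$ and $2n/(n-1)$ for odd $n$ are tight for each $n\geq3$.

\section{Conclusion and Open Problems}\label{sec:open}
We asked what can replace the order of the line in agent-constrained facility location. For the sum-variant, nothing can: in every other geodesic space, the best deterministic and finite-range mechanisms choose the agents without looking at the reports. For the max-variant, trimming the outlying agents works on every tree, and the best deterministic ratio depends on the tree only through its number of leaves.

We have not determined the best deterministic ratio for the max-variant on general networks with cycles. Our lower bound applies to them, but {\sc Tree-Core} relies on two central agents representing all the others, and this fails on a circle. Is the ratio on the circle bounded for fixed $k$ as $n$ grows? It would also be interesting to characterize the strategyproof mechanisms for the max-variant, even on the line. Finally, our bounds for the sum-variant do not cover lotteries with infinitely many probability values, and it remains to be seen in which spaces such lotteries can beat {\sc Random-Committee}.

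\end{document}
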